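# Farsighted paths to a common matching in markets with couples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A couples market has a stable matching exactly when some matching can be reached from every other one by a single farsighted improving path. We ask how many successive paths are needed when no stable matching exists. Preferences are strict and each hospital has one position. We show that there is always a matching that can be reached from all the others, so indirect dominance has a unique absorbing set. With at most $n$ couples and $n$ hospitals, $O(\log n)$ paths suffice. This order is optimal, even if every couple has at most three acceptable placements. In roommate markets with strict preferences, three paths always suffice.

## 1 Introduction

Every marriage market has a stable matching (Gale and Shapley, 1962), and one can be reached from any initial matching by satisfying blocking pairs (Roth and Vande Vate, 1990). Both properties fail when couples apply jointly for pairs of jobs. There may be no stable matching (Roth, 1984). Even when there is one, myopic agents may be trapped in a cycle that never leads to it (Klaus and Klijn, 2007).

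Atay, Funck, Mauleon and Vannetelbosch (2025) study couples markets under the indirect dominance of Harsanyi (1974) and Chwe (1994), where agents judge a sequence of deviations by the matching at which it ends. They prove that a matching is stable if and only if it indirectly dominates every other matching. They also show that a market without stable matchings may have no farsighted stable set. Their theorem suggests a way to measure how far such a market is from stability. Suppose that one farsighted improving path may be followed by another. Is there always one matching that can be reached from every initial matching, and how many paths does it take?

We call the least such number of paths the *farsighted radius* of the market. It equals one exactly when a stable matching exists. It is not evident that it is finite, since different initial matchings could lead into different closed cycles. This happens with myopic agents in roommate markets and coalition formation games (Inarra, Larrea and Molis, 2013; Bonifacio, Inarra and Neme, 2024). Page and Wooders (2009) study successive indirect dominations in general network formation games, where there can also be several absorbing sets, which they call basins of attraction. We know of no earlier uniqueness result or bound on the number of paths for couples markets.

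We determine the order of the worst-case radius in the model of Atay et al. (2025), with strict preferences and one position per hospital. We first show that any two individually rational matchings lead to a common matching, each by at most one path. It follows that the absorbing set is unique. It also follows that a market with $m$ hospitals, $k\ge1$ dual-career couples and any number of singles has radius at most
$$2\log_2 k+2\log_2\log_2(m+1)+6 .$$
The step from pairs of matchings to this bound uses the counting argument of Függer, Nowak and Winkler (2020) for nonsplit directed graphs.

One might expect a constant bound. Every tournament has a vertex that can be reached from all others in two steps (Landau, 1953), and we prove that every roommate market has radius at most three. Our main construction shows that couples are different. There are markets with at most $n$ couples and $n$ hospitals whose radius is at least a positive constant times $\log n$. The worst-case radius is therefore $\Theta(\log n)$.

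Section 2 describes the model. Section 3 defines the farsighted radius. Section 4 proves the upper bounds and the uniqueness of the absorbing set. Section 5 constructs markets with a large radius. Section 6 lists some open questions.

## 2 Matching with couples

There is a set $H$ of $m\ge1$ hospitals with one position each, and a finite nonempty set $C$ of disjoint couples of students. The *agents* are the hospitals and the couples. Each hospital strictly ranks the students and the possibility of a vacancy. A *placement* of a couple is an ordered pair of elements of $H\cup\{u\}$ that does not use a hospital twice, where $u$ stands for unemployment. Each couple strictly ranks its placements.

A student is *acceptable* to a hospital if she is ranked above a vacancy. A placement is acceptable if it is ranked above $(u,u)$. A couple is a *single* if one fixed partner is unemployed in all its acceptable placements. Otherwise it is a *dual-career couple*.

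A *link* is a pair $(s,h)$ of a student and a hospital. Its two agents are $h$ and the couple of $s$. A *matching* is a set of links in which no student and no hospital appears twice. We write $\mu_i$ for the set of links of agent $i$ in $\mu$, so $|\mu_i|\le2$. We regard $\succeq_i$ as a ranking of such sets, with no ties between different sets.

A matching $\mu$ is *individually rational* if $\mu_i\succeq_i E$ for every agent $i$ and every $E\subseteq\mu_i$.

**Definition 1.** A coalition $T\subseteq H\cup C$ can *enforce* $\mu'$ over $\mu$ if it contains both agents of every link in $\mu'\setminus\mu$ and at least one agent of every link in $\mu\setminus\mu'$.

This is the enforceability notion of Atay et al. (2025), written in terms of links. A matching is *stable* if no coalition can enforce another matching that all its members strictly prefer.

## 3 The farsighted radius

**Definition 2.** A *farsighted improving path*, or simply a *path*, from $\nu$ to $\mu\neq\nu$ is a sequence of matchings $\nu=\nu^0,\dots,\nu^K=\mu$ with coalitions $T_0,\dots,T_{K-1}$ such that, for each $l<K$,

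1. $T_l$ can enforce $\nu^{l+1}$ over $\nu^l$;
2. $\mu_i\succ_i\nu^l_i$ for all $i\in T_l$.

If such a path exists, $\mu$ *indirectly dominates* $\nu$. We write $\nu\to\mu$ if $\mu=\nu$ or $\mu$ indirectly dominates $\nu$. We say that $\nu$ *reaches* $\mu$ *in $t$ paths* if $\nu=\mu^0\to\mu^1\to\dots\to\mu^t=\mu$ for some matchings $\mu^1,\dots,\mu^{t-1}$. These need not be individually rational. In such a sequence, agents look ahead to the end of the current path.

**Definition 3.** The *farsighted radius* of a market is the least $t$ for which some matching is reached from every matching in $t$ paths.

Theorem 1 of Atay et al. (2025) says that $\mu$ is stable if and only if $\nu\to\mu$ for all $\nu$. So the radius is one if and only if a stable matching exists.

We begin with a sufficient condition for indirect dominance. It is a version of their Lemma 2 and Proposition 1, and uses the same idea of dissolving matches before forming new ones. Say that a matching $Z$ *resists* $\mu$ if $Z_i\succeq_i\mu_i$ for every agent $i$ with $Z_i\neq\emptyset$.

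**Lemma 1.** *Let $\mu$ be individually rational and let $\nu$ be any matching. If every subset of $\nu$ that resists $\mu$ is contained in $\mu$, then $\nu\to\mu$.*

*Proof.* Start from $Z=\nu$. As long as $Z\not\subseteq\mu$, the matching $Z$ does not resist $\mu$. Hence some agent $i$ has $Z_i\ne\emptyset$ and $\mu_i\succ_iZ_i$. Let this agent cut all its links. After finitely many moves, $Z\subseteq\mu$.

Every agent of a link in $\mu\setminus Z$ now has $Z_i\subsetneq\mu_i$, and so strictly prefers $\mu$ by individual rationality. Together these agents enforce $\mu$. ∎

**Example 1** (Roth, 2008). There are two hospitals and two couples. The acceptable students and placements are as follows.

| Agent | Ranking |
|---|---|
| $h_1$ and $h_2$ | $s_1\succ s_3\succ s_2$ |
| $(s_1,s_2)$ | $(h_1,h_2)$ |
| $(s_3,s_4)$ | $(h_1,u)\succ(h_2,u)$ |

This market has no stable matching. It is the example of a market without a farsighted stable set in Atay et al. (2025). Let $\mu=\{(s_1,h_1),(s_2,h_2)\}$ and $\mu'=\{(s_3,h_1)\}$. By Lemma 1, $\nu\to\mu$ whenever $(s_3,h_2)\notin\nu$, and $\nu\to\mu'$ whenever $\nu\ne\mu$. Thus $\nu\to\mu'\to\mu$ for all $\nu\neq\mu$, and the radius is two.

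## 4 Reaching a common matching

The next result shows that two individually rational matchings can always be reconciled. The proof uses the fixed-point method of Adachi (2000) and Fleiner (2003), with the two matchings playing the role of the two sides of the market.

**Proposition 1.** *If $\nu$ and $\nu'$ are individually rational, there is an individually rational matching $\mu\subseteq\nu\cup\nu'$ with $\nu\to\mu$ and $\nu'\to\mu$.*

*Proof.* Let $Y$ be an individually rational matching, and let $Z,Z'\subseteq\nu$ resist $Y$. For each agent $i$, the set $(Z\cup Z')_i$ is one of $Z_i$, $Z'_i$ and $\nu_i$. The last of these is weakly preferred to the other two. So $Z\cup Z'$ resists $Y$, and there is a largest subset $F(Y)$ of $\nu$ that resists $Y$.

The matching $F(Y)$ is individually rational. Indeed, $F(Y)_i$ is empty, or equals $\nu_i$, or is a single link with $F(Y)_i\succeq_iY_i\succeq_i\emptyset$. If $Y\subseteq Y'$ are both individually rational, then $Y'_i\succeq_iY_i$ for all $i$, and hence $F(Y')\subseteq F(Y)$.

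Define $G$ in the same way from $\nu'$. The map $F\circ G$ preserves inclusion, so its iterates from the empty matching increase to a fixed point $X$. Put $Y=G(X)$, so that $X=F(Y)$, and let $\mu=X\cup Y$.

The matchings $X$ and $Y$ resist each other. An agent with links in both therefore has $X_i=Y_i$. It follows that $\mu_i\in\{X_i,Y_i\}$ for every $i$, so $\mu$ is an individually rational matching. Every agent weakly prefers $\mu$ to both $X$ and $Y$.

If $Z\subseteq\nu$ resists $\mu$, it also resists $Y$, and so $Z\subseteq F(Y)\subseteq\mu$. Lemma 1 gives $\nu\to\mu$. By symmetry, $\nu'\to\mu$. ∎

The next lemma deals with singles and with initial matchings that are not individually rational.

**Lemma 2.** *In a market with $k$ dual-career couples, there is a set $Q$ of at most $(m+1)^{2k}$ individually rational matchings such that every matching $\nu$ satisfies $\nu\to\mu$ for some $\mu\in Q$.*

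*Proof.* Consider each individually rational matching $X$ in which no single is employed. Fix a stable matching $\widehat X$ of the marriage market between the singles and the hospitals that are vacant at $X$. Let $Q$ consist of the matchings $X\cup\widehat X$. They are individually rational, and there are at most $(m+1)^{2k}$ of them.

Given $\nu$, delete the links that are unacceptable to their hospitals and all links of singles. Let each dual-career couple keep its favorite subset of its remaining links. Call the resulting individually rational matching $X$, and put $\mu=X\cup\widehat X$.

Suppose that $Z\subseteq\nu$ resists $\mu$. Every link of $Z$ is acceptable to its hospital. If $c$ is a dual-career couple with $Z_c\neq\emptyset$, then $Z_c\succeq_cX_c$, and so $Z_c=X_c$ by the choice of $X_c$. If $c$ is a single with $Z_c\ne\emptyset$, then $Z_c$ is acceptable, so it is one link $(s,h)$ of the job-seeking partner. Since $X\subseteq\nu$, hospital $h$ is vacant at $X$. Both $c$ and $h$ weakly prefer this link to $\widehat X$, so the stability of $\widehat X$ gives $(s,h)\in\widehat X$. Thus $Z\subseteq\mu$, and Lemma 1 applies. ∎

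**Theorem 1.** *In every couples market with $m$ hospitals and $k\ge1$ dual-career couples, some individually rational matching is reached from every matching in at most*
$$2\log_2k+2\log_2\log_2(m+1)+6$$
*paths.*

*Proof.* We follow the counting argument of Függer, Nowak and Winkler (2020). Take $Q$ from Lemma 2 and put $N=(m+1)^{2k}$. Let $t$ be the least integer with $2^{2^t}>N$, and put $q=2^t$.

Any $q$ individually rational matchings reach a common individually rational matching in $t$ paths. To see this, pair them up, apply Proposition 1 to each pair, and repeat. By Lemma 2, they reach a common member of $Q$ in $t+1$ paths.

Let $R\subseteq Q$ be nonempty. For $\mu\in Q$, let $R_\mu$ be the set of members of $R$ that reach $\mu$ in $t+1$ paths. Each $q$-tuple from $R$ lies in some $(R_\mu)^q$. Hence some $\mu$ satisfies
$$|R_\mu|^q\ge |R|^q/N>(|R|/2)^q .$$
Start with $R=Q$, select such a $\mu$, remove $R_\mu$, and repeat. Each round removes more than half of $R$, so nothing remains after at most $q$ rounds.

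The selected matchings reach a common individually rational matching $\mu^*$ in $t$ paths. Every matching therefore reaches $\mu^*$ in $1+(t+1)+t$ paths. Finally,
$$t\le\log_2\log_2N+1=\log_2k+\log_2\log_2(m+1)+2. \qquad ∎$$

If $k=0$, Lemma 2 already gives radius one.

A set of matchings is *closed* if no path leads from a member to a nonmember. An *absorbing set* is a minimal nonempty closed set. A *generalized stable set* (van Deemen, 1991) is a set in which no member reaches a different member, while every nonmember reaches some member.

**Corollary 1.** *Every couples market has exactly one absorbing set $\mathcal A$. It consists of the matchings that are reached from every matching, and it contains all stable matchings. The generalized stable sets are exactly the singletons $\{\mu\}$ with $\mu\in\mathcal A$.*

*Proof.* The set $\mathcal A$ of matchings reached from every matching is nonempty and closed. It is contained in every nonempty closed set, so it is the only absorbing set. It contains the stable matchings, since these are reached in one path.

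Each of its members forms a generalized stable set. Conversely, a generalized stable set must meet the closed set $\mathcal A$. A member that lies in $\mathcal A$ is reached from any other member, so it is the only member. ∎

For comparison, consider roommate markets. Any two agents may form a link, each agent has at most one link, and preferences are strict. Definitions 1–3 and the proof of Lemma 1 carry over. In particular, $\nu\to\mu$ whenever $\mu$ is individually rational and no pair of $\nu$ blocks it (see also Klaus, Klijn and Walzl, 2011, Proposition 1).

Tan (1991) shows that every roommate market has a *stable partition*. This is a permutation $\pi$ of the agents with two properties, where being one's own partner means being alone:

1. $\pi(i)\succeq_i\pi^{-1}(i)\succeq_i i$ for every $i$;
2. no two distinct agents $i,j$ satisfy both $j\succ_i\pi^{-1}(i)$ and $i\succ_j\pi^{-1}(j)$.

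The target matching in the next proof is one of the $P$-stable matchings of Inarra, Larrea and Molis (2008).

**Proposition 2.** *Every roommate market with strict preferences has farsighted radius at most three.*

*Proof.* Fix a stable partition $\pi$. Define $\mu^*$ as follows. Fixed points stay alone, and each even cycle is split into pairs of neighbors. In each odd cycle $(a_0,\dots,a_{2q})$ with $q\geq1$, agent $a_0$ stays alone and the pairs are $\{a_1,a_2\},\dots,\{a_{2q-1},a_{2q}\}$. Let $\lambda$ be the matching formed by the pairs $\{a_{2q},a_0\}$ of these odd cycles.

Take any matching $\nu$. The graph $\nu\cup\lambda$ is bipartite, so the market restricted to its links has a stable matching $\nu'$. No pair of $\nu$ blocks $\nu'$, so $\nu\to\nu'$.

Call $i$ *well placed* if she strictly prefers her partner at $\nu'$ to $\pi^{-1}(i)$. Since $\{a_{2q},a_0\}$ does not block $\nu'$, either $a_0$ strictly prefers her partner to $a_{2q}$, or $a_{2q}$ weakly prefers hers to $a_0$. So one of the two is well placed.

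Obtain $\nu''$ from $\mu^*$ by using the pairs $\{a_0,a_1\},\dots,\{a_{2q-2},a_{2q-1}\}$ in each odd cycle where $a_0$ is not well placed. Every agent $i$ who is not well placed obtains at least $\pi^{-1}(i)$ at $\nu''$. By property 2, every pair of $\nu'$ contains such an agent. Hence no pair of $\nu'$ blocks $\nu''$, and $\nu'\to\nu''$.

Finally, a pair $\{a_{2l},a_{2l+1}\}$ of $\nu''\setminus\mu^*$ does not block $\mu^*$, because $a_{2l+1}$ prefers $a_{2l+2}$ to $a_{2l}$. Thus $\nu''\to\mu^*$. ∎

## 5 Markets with a large radius

We now show that the logarithmic growth in Theorem 1 is necessary. We build a market with $L$ initial matchings and $L$ distinguished links. From initial matching $j$, link $j$ survives any $\delta$ paths. However, no matching reached from the first initial matching in $\delta$ paths contains all $L$ links.

Call an acceptable placement of a given couple an *option*, and abbreviate $(h,u)$ to $(h)$. Each couple lists its options in order of preference, and each hospital lists the options in which it appears. We impose two conditions.

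- **(S1)** No hospital appears in two options of the same couple.
- **(S2)** Each couple has at most one option with two hospitals. This option is first or last in the list of one of them, which we call its *designated* hospital.

By (S1), a hospital's list defines a ranking of students. All other students are unacceptable to it.

For a couple with a two-hospital option, let $r$ be the placement that keeps only the link with the designated hospital, and let $r'$ keep only the other link. The couple ranks $r$ and then $r'$ immediately below $(u,u)$. All remaining unacceptable alternatives are ordered arbitrarily. We call a market of this form *simple*.

A *run* is a sequence $\mu^0\to\mu^1\to\cdots$ such that, at $\mu^0$, each couple holds an option or is unemployed. An option is *active at date $t$* if its couple holds it at $\mu^t$. Two options that share an agent are never active together. The next lemma is the only other fact about paths that we need.

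**Lemma 3.** *Consider a run in a simple market. If an option $x$ is active at date $t$ but not at date $t+1$, then an option ranked above $x$ by one of the agents of $x$ is active at date $t+1$.*

*Proof.* Give each couple a *floor*. It is $(u,u)$ if the couple has no two-hospital option, $r$ if the designated hospital ranks that option first, and $r'$ otherwise.

Suppose that a couple starts a path weakly above its floor. Until it first joins a moving coalition, it can only lose links, and it stays weakly above its floor. This is immediate for the floors $(u,u)$ and $r'$. For the floor $r$, it holds because a hospital with its favorite student never moves. So the couple ends the path weakly above its floor, and strictly above it if the couple ever moves.

By induction, this applies to every path of the run. Consequently, a couple that gains a link between dates $t$ and $t+1$ ends either at an option, or at $r$ with its two-hospital option ranked last by the designated hospital.

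Now consider the first move of the path from $\mu^t$ to $\mu^{t+1}$ that involves an agent of $x$. The option is intact just before this move, so that agent strictly prefers $\mu^{t+1}$ to $x$. If the agent is the couple, it ends at a better option.

If the agent is a hospital $h$, it ends with the student of some option $x'$ that it ranks above $x$. This link is new, and $x'$ is not last in the list of $h$. So the couple of $x'$ ends at an option. By (S1), that option is $x'$. ∎

We assemble simple markets from components that share only hospitals, called *wires*. A wire is an output of at most one component and an input of at most one component. If it is an output of a component, exactly one option of that component uses it. This option is its *source*, and the wire ranks it first. A wire is *on* if it has a source and the source is active. Otherwise it is *off*.

A starting configuration gives every wire a *nominal value*, on or off, and specifies the options active at date 0. In the configurations below, a source is active at date 0 exactly when its wire is nominally on. Any other option at a wire is active at date 0 only if the wire is nominally off. The components therefore fit together into a matching.

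A wire is *steady through $t$* if it has its nominal value at all dates $1,\dots,t$. In particular, every wire is steady through 0.

The first components are three gates, each with one couple. The inputs are $v,v'$ and the outputs are $w,w'$.

| Gate | Couple's list | Active option at date 0 |
|---|---|---|
| NOT | $(v,w)$ | $(v,w)$ if $v$ is nominally off, otherwise none |
| OR | $(v,v')\succ(w)$ | $(v,v')$ if both inputs are nominally off, otherwise $(w)$ |
| COPY | $(v)\succ(w,w')$ | $(v)$ if $v$ is nominally off, otherwise $(w,w')$ |

An AND gate is built from OR and NOT gates by De Morgan's law. COPY gates are inserted whenever a wire is needed more than once. A *monotone circuit* is an acyclic arrangement of AND, OR and COPY gates.

**Lemma 4.** *An output of a monotone circuit is steady through $t$ if its nominal value is determined by the nominal values of those inputs that are steady through $t$.*

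*Proof.* In each gate in the table, the first option is inactive while an input is on. By Lemma 3, it can be displaced only by the source of an input. The second option, if any, can be displaced only by the first.

Hence NOT and COPY preserve steadiness. The output of OR is steady if both inputs are steady, or if one nominally on input is steady. The same holds for AND with "off" in place of "on."

Suppose that the output of the circuit is nominally on. Evaluate the circuit with the steady inputs at their nominal values and all other inputs off. By monotonicity and induction over the gates, every wire that evaluates to on is nominally on and steady. By assumption, this includes the output. The other case is symmetric. ∎

Fix $L\ge2$ and write $[L]=\{1,\dots,L\}$. The central component keeps an output on for some time after the corresponding input has gone off.

**Definition 4.** A *$(\delta,b)$-relay* is a component with inputs and outputs indexed by $[L]$, and with $L$ starting configurations. In start $j$, input $j$ and output $j$ are nominally on, and the other inputs and outputs are nominally off. In any simple market containing the component, and any run in which it begins in start $j$, the following hold whenever all its inputs are steady through $\tau$.

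- **(R1)** All outputs are steady through $\tau$. For every $t\ge1$, at most $bt$ outputs other than $j$ fail to be steady through $\tau+t$.
- **(R2)** If the inputs other than $j$ are steady through $\tau+\delta$, then output $j$ is steady through $\tau+\delta$.

The *size* of a component is its number of agents.

**Lemma 5.** *There is a $(1,2)$-relay of size $O(L^2)$.*

*Proof.* We first describe a *rotor*, which is the cycle of Example 1 with some controls added. It has inputs $I_x,I_y,I_z$, an output $e$, and two further hospitals $d$ and $f$. Its lists are as follows.

| Agent | List |
|---|---|
| first couple | $(I_z,d)$ |
| second couple | $(d)\succ y\succ x$, where $y=(I_x)$ and $x=(I_y,f)$ |
| third couple | $z\succ(e)$, where $z=(I_x,I_y)$ |
| $I_x$ | source $\succ z\succ y$ |
| $I_y$ | source $\succ x\succ z$ |
| $I_z$ | source $\succ(I_z,d)$ |
| $d$ | $(I_z,d)\succ(d)$ |

The rotor *starts at* $p\in\{x,y,z\}$ when $I_p$ is its only nominally on input. If $p\neq z$, the active options at date 0 are $p$, $(I_z,d)$ and $(e)$. If $p=z$, they are $z$ and $(d)$. At most one of $x,y,z$ is active at any date. Put $x^+=y$, $y^+=z$ and $z^+=x$.

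Suppose that the rotor starts at $p$, that $p$ is active at date $t-1$, and that the two inputs other than $I_p$ are steady through $t$. If $p=x$, suppose also that no option above $x$ at $f$ is active at date $t$. Then:

> $(\ast)$ Either $p$ or $p^+$ is active at date $t$. If $I_p$ is also steady through $t$, then $p$ is active.

Indeed, if $p\ne z$, then $I_z$ has stayed off. So $(I_z,d)$ is still active and $(d)$ is not. In all three cases, the lists now show that only $p^+$ can displace $p$. For the second assertion, $y$ is inactive while $I_x$ is on, and $z$ is inactive while $I_y$ is on. If $p=z$ and $I_z$ has stayed on, then $(d)$ is still active, so $x$ is not. This proves $(\ast)$.

If the rotor starts at $x$ or $y$, its output $e$ stays on as long as $z$ has not been active. If it starts at $z$, its output is off while $z$ is active.

*The construction.* For each $i\in[L]$, take two rotors $R_i$ and $\tilde R_i$ with outputs $e_i$ and $\tilde e_i$. They share their hospital $f$, which ranks the option $x$ of $R_i$ above that of $\tilde R_i$. In start $j$, the rotors start as follows.

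| | $i<j$ | $i=j$ | $i>j$ |
|---|---|---|---|
| $R_i$ | $x$ | $z$ | $y$ |
| $\tilde R_i$ | $z$ | $z$ | $x$ |

Accordingly, the input $I_p$ of a rotor is the OR of the relay inputs $j$ for which the table prescribes $p$. An empty OR is a nominally off wire with no source.

Let $w_\ell$ be the AND of the wires $e_i$ with $i<\ell$, and let $\tilde w_\ell$ be the AND of the wires $\tilde e_i$ with $i>\ell$. Add two hospitals $A$ and $\tilde A$. For each $\ell\in[L]$, add two couples with lists
$$(w_\ell)\succ a_\ell=(A,o_\ell)\qquad\text{and}\qquad(\tilde w_\ell)\succ\tilde a_\ell=(\tilde A,\tilde o_\ell),$$
omitting the options $(w_1)$ and $(\tilde w_L)$. Hospital $A$ ranks $a_L\succ\dots\succ a_1$, and $\tilde A$ ranks $\tilde a_1\succ\dots\succ\tilde a_L$. The options $a_\ell$ and $\tilde a_\ell$ are the sources of new wires $o_\ell$ and $\tilde o_\ell$. Output $\ell$ of the relay is the OR of these two wires.

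In start $j$, the wire $w_\ell$ is nominally on exactly when $\ell\le j$, and $\tilde w_\ell$ exactly when $\ell\ge j$. Among the new couples, the active options at date 0 are $a_j$, $\tilde a_j$, the options $(w_\ell)$ with $\ell>j$, and the options $(\tilde w_\ell)$ with $\ell<j$. Conditions (S1) and (S2) hold, and the size is $O(L^2)$.

*Proof of (R1).* Suppose that all relay inputs are steady through $\tau$. By Lemma 4, $(\ast)$ and induction on the date, every rotor keeps its starting option through $\tau$. The condition at $f$ in $(\ast)$ matters only for $\tilde R_i$ with $i>j$. It holds because $R_i$ is then not at $x$.

So all the wires $w_\ell$ and $\tilde w_\ell$ are steady through $\tau$. The options $(w_\ell)$ with $\ell>j$ stay active and $(w_j)$ stays inactive, so nothing displaces $a_j$. The same is true of $\tilde a_j$. Hence all outputs are steady through $\tau$.

At each later date, at most one $a_\ell$ and one $\tilde a_\ell$ are active. By Lemma 4, an output $\ell\neq j$ is steady as long as neither $a_\ell$ nor $\tilde a_\ell$ has been active. This gives (R1) with $b=2$.

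*Proof of (R2).* Suppose in addition that the inputs other than $j$ are steady through $\tau+1$. Apply $(\ast)$ at date $\tau+1$.

- For $i<j$, the rotor $R_i$ is at $x$ or $y$. So $e_i$ is still on.
- For $i>j$, the rotor $R_i$ is at $y$ or $z$. So $\tilde R_i$ is at $x$ or $y$, and $\tilde e_i$ is still on.
- Each of $R_j$ and $\tilde R_j$ is at $z$ or $x$. They share $f$, so at least one is still at $z$.

By the first two points, neither $(w_j)$ nor $(\tilde w_j)$ is active. If $R_j$ is still at $z$, then $e_j$ is steady through $\tau+1$. By Lemma 4, so is each $w_\ell$ with $\ell>j$. The options $(w_\ell)$ with $\ell>j$ then stay active, so no $a_\ell$ with $\ell>j$ is active, and $a_j$ survives.

If $\tilde R_j$ is still at $z$, the same argument shows that $\tilde a_j$ survives. In both cases, output $j$ is steady through $\tau+1$. ∎

Placing two relays in series need not add their delays, because the first may switch on a wrong input of the second. We therefore connect the first relay to many copies of the second. Each copy receives only some of the outputs.

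**Lemma 6.** *Let $\delta$ and $b$ be positive integers, and suppose that there is a $(\delta,b)$-relay of size $\sigma$. Put*
$$\beta=2\delta b,\qquad\theta=\lceil4(\beta+2)\ln L\rceil,\qquad W=8\beta\theta .$$
*Then there is a $(2\delta,16\delta b^2)$-relay of size $O(W^2\sigma)$, where the implied constant is absolute.*

*Proof.* We first choose sets $D_1,\dots,D_W\subseteq[L]$ with the following property.

> $(\dagger)$ For every $j\in[L]$ and every $B\subseteq[L]\setminus\{j\}$ with $|B|\le\beta$, at least $\theta$ indices $g$ satisfy $j\in D_g$ and $B\cap D_g=\emptyset$.

This is a robust form of the superimposed codes of Kautz and Singleton (1964), and the standard random construction gives it. Put each element in each set independently with probability $1/(2\beta)$. For given $j$ and $B$, an index qualifies with probability at least $1/(4\beta)$. The number of qualifying indices is binomial with mean at least $2\theta$.

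By Chernoff's bound, this number is below $\theta$ with probability at most $\exp(-\theta/4)\le L^{-\beta-2}$. There are at most $L^{\beta+1}$ pairs $(j,B)$, so some choice satisfies $(\dagger)$.

*The construction.* Take copies $P_0,P_1,\dots,P_W$ of the given relay. The inputs of the new relay feed the corresponding inputs of $P_0$. For $g\ge1$, connect $P_g$ as follows.

- For $\ell\in D_g$, input $\ell$ is a copy of output $\ell$ of $P_0$.
- If $D_g\ne[L]$, fix a spare index $j_g\notin D_g$. Input $j_g$ is the OR of the inputs of the *new* relay whose indices lie outside $D_g$.
- All other inputs have no source and are nominally off.

In start $j$ of the new relay, $P_0$ is in start $j$. The copy $P_g$ is in start $j$ if $j\in D_g$, and in start $j_g$ otherwise.

Output $\ell$ of the new relay is computed by a monotone circuit. It tests whether output $\ell$ is on in at least $\theta$ of the copies $P_g$ with $\ell\in D_g$. The usual recursion for "at least $l$ of the first $i$ inputs are on" needs $O(W^2)$ gates. By $(\dagger)$ with $B=\emptyset$, output $j$ is nominally on in start $j$. The other outputs are nominally off. Since $\sigma\ge L$, the size is $(W+1)\sigma+O(LW^2)=O(W^2\sigma)$.

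*Proof of (R1).* Suppose that all inputs are steady through $\tau$. Then so are the outputs of $P_0$, the inputs and outputs of every $P_g$, and the outputs of the new relay.

In each $P_g$, at most $bt$ nominally off outputs fail to be steady through $\tau+t$. By Lemma 4, a new output $\ell\ne j$ can fail to be steady only if at least $\theta$ of these outputs have index $\ell$. The number of such $\ell$ is therefore at most
$$Wbt/\theta=16\delta b^2t .$$

*Proof of (R2).* Suppose in addition that the inputs other than $j$ are steady through $\tau+2\delta$. By (R2) for $P_0$, its output $j$ is steady through $\tau+\delta$. Let $B$ be the set of its other outputs that are not steady through $\tau+2\delta$. By (R1), $|B|\le2\delta b=\beta$.

Take any $g$ with $j\in D_g$ and $B\cap D_g=\emptyset$. Input $j$ of $P_g$ is steady through $\tau+\delta$. All its other inputs are steady through $\tau+2\delta$. This includes the spare input, which does not depend on input $j$ of the new relay.

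Apply (R2) to $P_g$ with $\tau+\delta$ in place of $\tau$. Its output $j$ is steady through $\tau+2\delta$. By $(\dagger)$, there are at least $\theta$ such copies. By Lemma 4, output $j$ of the new relay is steady through $\tau+2\delta$. ∎

**Theorem 2.** *There is a constant $c>0$ such that, for every $n\ge2$, some couples market with at most $n$ couples and at most $n$ hospitals has farsighted radius at least $c\log_2n$. The market can be chosen so that every couple has at most three acceptable placements. Consequently, the largest farsighted radius among markets with at most $n$ couples and $n$ hospitals is $\Theta(\log n)$.*

*Proof.* Let $\delta=2^\gamma$ for an integer $\gamma\ge0$, and put $L=2^{6\delta}$. Start from Lemma 5 and apply Lemma 6 repeatedly. For $i=0,\dots,\gamma$, this gives a $(2^i,b_i)$-relay, where $b_0=2$ and $b_{i+1}=2^{i+4}b_i^2$. By induction,
$$b_i=2^{6\cdot2^i-i-5}.$$
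At step $i$ we have $\beta\le2^{6\cdot2^i}$ and $\ln L=O(\delta)$, so $W=O(2^{12\cdot2^i}\delta)$. The final relay therefore has size at most
$$O(L^2)\prod_{i<\gamma}O\big(2^{24\cdot2^i}\delta^2\big)\le2^{\kappa\delta}$$
for an absolute constant $\kappa$. Each of its couples has at most three options.

Take this relay as the whole market. Its inputs have no source, so they are off at all dates. In start $j$, all inputs are steady through $\tau=0$, and those other than $j$ are steady forever.

Suppose that some matching $\mu$ is reached from each of the $L$ starts in $\delta$ paths. Extend each of these sequences to a run by repeating $\mu$. By (R2) for start $j$, output $j$ is on at $\mu$. This holds for every $j$, so all $L$ outputs are on at $\mu$. But (R1) for start 1 then gives
$$L-1\le b_\gamma\delta=L/32,$$
a contradiction. The radius therefore exceeds $\delta$.

If $n\ge2^\kappa$, choose the largest power of two $\delta$ with $2^{\kappa\delta}\le n$. Then $\delta>\log_2n/(2\kappa)$. For smaller $n$, a market with one couple and one hospital has radius at least one. So $c=1/(2\kappa)$ works. Theorem 1 gives the corresponding upper bound. ∎

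**Remark 1.** The $L$ starts are individually rational, and the proof allows arbitrary intermediate matchings. Theorem 2 therefore also holds if the radius is defined over individually rational matchings only.

## 6 Concluding Remarks

With strict preferences and one position per hospital, a couples market may have neither a stable matching nor a farsighted stable set. Yet it always has a matching that successive farsighted paths can reach from anywhere. One path suffices in marriage markets and three suffice in roommate markets. With couples, the number needed in the worst case grows logarithmically with the size of the market. These results concern accessibility: the common matching may itself be indirectly dominated, though only by other members of the absorbing set.

Several questions remain. We have not determined the best constant in the logarithmic bound, nor whether some roommate market needs three paths. We do not know whether the term $\log\log(m+1)$ can be removed from Theorem 1. The proof of that theorem examines exponentially many matchings, and it is open whether a member of the absorbing set can be found in polynomial time. Finally, our upper bound does not cover hospitals with several positions.
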